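# Characterization by halfspace depth is typical but not Borel

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probability measure on $\mathbb R^d$ is characterized by its halfspace depth if no other probability measure has the same depth function. We prove that for $d\ge2$ the set of characterized measures is complete coanalytic, so that no Borel condition describes it. We also show that the set of all halfspace depth functions is complete analytic, and that no Borel map assigns to every depth function a measure with that depth. These obstructions concern the depth at all points, and the measures that produce them are singular, non-atomic and heavy-tailed. In contrast, the probability measures determined by the values of their depth Lebesgue almost everywhere form a dense $G_\delta$ set in the weak topology. In particular, a typical measure in the sense of Baire category is characterized.

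**Keywords:** characterization; complete coanalytic set; flag halfspace; halfspace depth; tomography.
**MSC2020 subject classifications:** 62H05; 62G35; 03E15.

## 1 Introduction: the characterization problem

The halfspace depth [23, 4] is a standard substitute for ranks and quantiles in multivariate statistics. Write $H_{x,v}=\{y\in\mathbb R^d:\langle y-x,v\rangle\ge0\}$ and $\mathcal H(x)=\{H_{x,v}:\|v\|=1\}$. The depth of $x\in\mathbb R^d$ with respect to a finite Borel measure $\mu$ is

$$D(x;\mu)=\inf\{\mu(H):H\in\mathcal H(x)\}.\tag{1.1}$$

We call a probability measure *characterized* if no other probability measure has the same depth at all points. Anyone who wants to use (1.1) as a representative of $\mu$ faces three questions. Which measures are characterized? Which functions are depths? How can a measure be reconstructed from a depth?

Positive answers are known for special classes. Characterization was proved for finitely atomic measures in [22, 10], and for measures with smooth depth contours or with floating bodies in [9, 20]. Reconstruction is treated in [11, 13]. Nagy [19] found measures that are not characterized and asked for a complete description of those that are; see also [18]. Laketa, Pokorný and Nagy [14] proved that a depth with finitely many values can come only from a finitely atomic measure. Together with [11], this answers all three questions for such *simple* depths. The general problem is left open in [14].

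We show that for $d\ge2$ none of the three questions has a Borel answer (Theorem 4.1). The set of characterized measures is complete coanalytic, the set of depth functions is complete analytic, and no Borel procedure returns for every depth function a measure with that depth. A condition on $\mu$ is Borel whenever it is built from integrals with respect to $\mu$ using limits, inequalities and countable quantifiers. Thus no condition of this kind is both necessary and sufficient for characterization. The theorem of Kaufman and Solovay on closed sets of uniqueness for trigonometric series [8] settled another characterization problem in the same sense.

Our second result (Theorem 5.3) points the other way. The probability measures that are determined even by the almost everywhere values of their depth form a dense $G_\delta$ set in the weak topology. Hence the original conjecture that depth determines the measure holds for typical measures. It also follows that the obstruction to a Borel description is necessarily carried by Lebesgue null sets. In our construction it is carried by a single point.

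Section 2 collects preliminaries. In Section 3 we build planar measures whose depth off the origin records exactly four one-dimensional projections of one of their parts. The use of heavy tails to obtain polygonal depth regions comes from [1, 18, 19]. In Section 4 we encode trees in these projections. The tool is switching components, which are classical in tomography [5]; encodings of finite problems by projections appear in [6, 3]. Section 5 treats typical measures.

### Notations

We write $\mathcal M(\mathbb R^d)$ for the finite Borel measures, $|\mu|$ for the total mass, and $\delta_x$ for a Dirac measure. The probability measures $\mathcal P(\mathbb R^d)$ carry the weak topology. The regions $D_\alpha(\mu)=\{x:D(x;\mu)\ge\alpha\}$ are closed and convex, and they are compact for $\alpha>0$. "Almost everywhere" without a named measure refers to Lebesgue measure.

Let $\mathcal U(\mathbb R^d)$ be the space of upper semicontinuous functions $\mathbb R^d\to[0,1]$ with the topology of hypo-convergence [17]. It is compact and metrizable, and uniform convergence implies convergence in it. Its Borel sets are generated by the maps $f\mapsto\max_Bf$, where $B$ is a closed ball.

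Our reference for descriptive set theory is [7]. A subset of a Polish space is *analytic* if it is a Borel image of a Borel set, and *coanalytic* if its complement is analytic. It is *complete* in one of these classes if it belongs to the class and every set of that class in a zero-dimensional Polish space is its continuous preimage. Complete sets are not Borel.

A *tree* is a non-empty set of finite sequences of natural numbers that is closed under initial segments. It is *ill-founded* if it has an infinite branch, and *well-founded* otherwise. In the product topology, the ill-founded trees form a complete analytic set [7, Theorem 27.1].

## 2 Preliminaries: flag halfspaces and projections

A *flag halfspace* at $x$ is a set $\{x\}\cup G_1\cup\dots\cup G_d$. Here $G_d$ is an open halfspace, $G_k$ is a relatively open halfspace in the relative boundary of $G_{k+1}$, and $x$ lies in the relative boundary of each $G_k$. We write $\mathcal F(x)$ for the family of these sets. The following facts are [14, Theorem 2.2, Lemmas 2.3, 2.4 and 3.1]; part (i) is from [21].

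**Lemma 2.1.** *Let $\mu\in\mathcal M(\mathbb R^d)$ and $x\in\mathbb R^d$.*

1. *$D(x;\mu)=\min\{\mu(F):F\in\mathcal F(x)\}$.*
2. *For $F\in\mathcal F(x)$, the set $F-x$ is a convex cone that contains exactly one of $y,-y$ for each $y\ne0$. If $y\in F\setminus\{x\}$, then $F+(y-x)\subseteq F\setminus\{x\}$.*
3. *If $D(\cdot;\mu)$ is constant on a relatively open set $K$ with at least two points, then $\mu(K)=0$.*

We refer to these parts as (i)–(iii), and likewise in later statements. The next lemma records standard continuity properties; compare [16].

**Lemma 2.2.** *Let $\mu_n\to\mu$ weakly, $x_n\to x$, and $v_n\to v$ in the unit sphere. Then*

$$\mu(\operatorname{int}H_{x,v})\le\liminf\mu_n(H_{x_n,v_n})\le\limsup\mu_n(H_{x_n,v_n})\le\mu(H_{x,v}).\tag{2.1}$$

*Consequently, $D$ is jointly upper semicontinuous, and $D(\cdot;\mu_n)\to D(\cdot;\mu)$ almost everywhere.*

*Proof.* The portmanteau theorem, applied to the images of $\mu_n$ under $\langle\cdot-x_n,v_n\rangle$, gives (2.1). Upper semicontinuity follows. Taking a convergent subsequence of nearly minimizing halfspaces, we find $H\in\mathcal H(x)$ with $\mu(\operatorname{int}H)\le\liminf D(x;\mu_n)$. Every $y\in\operatorname{int}H$ has $D(y;\mu)\le\mu(\operatorname{int}H)$. Letting $y\to x$, we obtain convergence at each continuity point $x$ of $D(\cdot;\mu)$. The discontinuity points lie in the boundaries of the convex sets $D_\alpha(\mu)$ with $\alpha$ rational, and so form a null set. □

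In the plane we use four linear forms and their kernel vectors,

$$\ell_j(x,y)=x+jy,\qquad e_j=(-j,1),\qquad j\in J=\{0,1,2,3\}.$$

Thus $\ell_j(e_i)=j-i$, and the four *coordinates* $\ell_j(z)$ of a point $z$ form an arithmetic progression. Any two coordinates determine the point.

The *$j$-th projection* of a signed measure is its image under $\ell_j$. We write $\rho\sim\rho'$ if all four projections of $\rho$ and $\rho'$ agree. If $\sigma\sim0$, then every translate, dilate and convolution of $\sigma$ has the same property. Unless called signed, measures are non-negative.

**Lemma 2.3.** *Let $\lambda\in\mathcal M(\mathbb R^2)$ be concentrated on a halfline with direction $v$. Suppose that for three indices $j$ with $\ell_j(v)\ne0$, the $j$-th projections of $\nu\in\mathcal M(\mathbb R^2)$ and $\lambda$ agree. Then $\nu=\lambda$.*

*Proof.* Translate the halfline so that it starts at the origin. The three forms $u_j=\ell_j/\ell_j(v)$ are distinct and equal $1$ at $v$, so one of them is a proper convex combination of the other two. Under $\nu$ all three have the same distribution, which lives on $[0,\infty)$. Hence the integrals of $\exp(-u_j)$ are finite and equal. By strict convexity the three forms coincide $\nu$-almost everywhere. So $\nu$ is concentrated on $\mathbb Rv$, where $u_j$ is injective. □

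For a function $g$ on $\mathbb R$, let $g*\sigma$ be the convolution of $\sigma$ with the measure $g(x)\,dx$ on the horizontal axis. Put $k_w(x)=\max\{w-|x|,0\}$. By Lemma 2.3, mass on the axis cannot be moved without changing its projections. The next lemma says that an arbitrarily small additional mass lets it leave the axis completely.

**Lemma 2.4.** *Let $w,\Delta,\gamma>0$ and $w'=w+108\Delta$. There are a continuous function $g$ with $k_w\le g\le k_{w'}$ and a measure $\pi$ concentrated on $\{y>0\}$ such that*

$$\pi\sim g*\delta_0+\gamma\,k_{w'}*\big(\delta_{(0,2\Delta)}+\delta_{(0,8\Delta)}\big).$$

*Proof.* For $h\in E=\{0,1,2,4,8\}$ consider the Schur polynomial

$$S_h(x_0,\dots,x_3)=\det(x_j^m)_{j\in J,\,m\in E\setminus\{h\}}\Big/\det(x_j^m)_{j,m\in J}.$$

It has degree $9-h$ and non-negative coefficients. Its value at $(1,1,1,1)$ is $\frac1{12}\prod(m'-m)$, the product being over $m<m'$ in $E\setminus\{h\}$ [15, Chapter I]. For $h=0,1,2,4,8$ these values are $84,256,224,56,4$.

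Write $S_h(1,\xi,\xi^2,\xi^3)=\sum_{x=0}^{27}c_{x,h}\xi^x$, and put

$$\psi_h=\sum_xc_{x,h}\delta_{(x,h)},\qquad \psi=-\psi_0+\psi_1-\psi_2+\psi_4-\psi_8.$$

Append to the matrix $(\xi^{im})_{i\in J,m\in E}$ a second copy of its $j$-th row, and expand the vanishing determinant along that row. This gives $\sum_{x,h}\pm c_{x,h}\xi^{x+jh}=0$ with the signs used in $\psi$. Hence $\psi\sim0$.

Let $\Delta_n=2^{-n}\Delta$ and let $\psi^{(n)}$ be the image of $\psi$ under dilation by $\Delta_n$. For an integer $N\ge3/\gamma$ put

$$\chi=\sum_{n=0}^{N-1}k_{w+81\Delta_n}*\psi^{(n)}\sim0.$$

The horizontal shifts in $\psi^{(n)}$ are at most $27\Delta_n$. So the $n$-th summand has positive densities at least $256\,k_{w+54\Delta_n}$ and $56\,k_{w+54\Delta_n}$ at the heights $\Delta_n$ and $4\Delta_n$. The negative parts of the next summand off the axis lie at these same heights. Their densities are at most $224\,k_{w+54\Delta_n}$ and $4\,k_{w+54\Delta_n}$, so they are absorbed.

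Only the negative parts of the first summand remain off the axis. They lie at heights $2\Delta$ and $8\Delta$ and have densities at most $224\,k_{w'}$. On the axis, $\chi$ has density $-84Ng$ with $k_w\le g\le k_{w'}$. Adding $\chi/(84N)$ to the right-hand side of the asserted relation gives the required $\pi$. □

## 3 Depth that records four projections

Let $V=\{\pm e_j:j\in J\}$ and $e=(1,0)$. Choose $\theta_v\in(0,1)$, $v\in V\cup\{e\}$, which together with $1$ are linearly independent over $\mathbb Q$. Whenever $\ell_j(v)\ne0$, define the *window*

$$W_j^v=\ell_j(v)\theta_v+\mathbb Z+[-4r,4r].$$

We fix $r\in(0,1/4]$ so small that the following hold.

- **(W1)** For each $j$, the windows $W_j^v$ are pairwise disjoint.
- **(W2)** If three coordinates of a point satisfy $\ell_i(z)\in W_i^v$, $\ell_j(z)\in W_j^{v'}$ and $\ell_k(z)\in W_k^{v''}$, then $v=v'=v''$.

To see that (W2) can be arranged, use the identity $(k-j)\ell_i+(i-k)\ell_j+(j-i)\ell_k=0$. If $v,v',v''$ are not all equal, then one of the numbers $\theta$ occurs exactly once in the corresponding combination of window centres. That combination is therefore not an integer.

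Put $p=r/1000$ and $\tau(c)=\min\{1,c^{-p}\}$. Let $Z$ and $U$ be independent, with $\mathsf P(Z\ge c)=\tau(c)$ and $U$ uniform on $[0,r]$. Set $n_v=1$ for $v=\pm e_0,\pm e_3$, and $n_v=2$ for $v=\pm e_1,\pm e_2$. For an integer $R\ge3$, let $\lambda_v$ be the distribution of $Y_vv$, where

$$Y_v=\lceil n_vRZ\rceil+\theta_v+U,\qquad v\in V.$$

If $\ell_j(v)\ne0$, the $j$-th projection of $\lambda_v$ lives on $W_j^v$. Directly from the definition,

$$n_vRZ\le Y_v\le(1+3/R)\,n_vRZ,\qquad Y_v\text{ has density at most }(4p/r)R^py^{-1-p}.\tag{3.1}$$

Let $\varepsilon\in(0,1/32]$. Call $\rho\in\mathcal M(\mathbb R^2)$ *admissible* if for each $j$ its $j$-th projection is concentrated on $W_j^e\setminus(-2R,2R)$ and has density at most $\varepsilon Rc^{-2}$ at $c$. Then $|\rho|\le\varepsilon$. Call

$$\mu=\lambda+\rho,\qquad\lambda=\sum_{v\in V}\omega_v\lambda_v,$$

*balanced* if $\rho$ is admissible, $|\omega_v-1|\le\varepsilon$ for all $v$, and the eight halfplanes $\{\pm\ell_j>0\}$ have the same $\mu$-mass $\alpha_0$.

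**Theorem 3.1.** *The constants $R$ and $\varepsilon$ can be chosen so that the following holds for every balanced $\mu=\lambda+\rho$. We have $D(\cdot;\mu)\le\alpha_0$ off the origin. A measure $\nu$ with $|\nu|=|\mu|$ has the same depth as $\mu$ on $\mathbb R^2\setminus\{0\}$ if and only if $\nu=\lambda+\rho'$ for a measure $\rho'\sim\rho$.*

*Proof.* **Step 1: quantiles.** For $\ell=\pm\ell_j$ and $c>0$ put $m_\ell(c)=\mu(\ell\ge c)$. This function is continuous and positive, and it tends to zero. Three vectors $v\in V$ have $\ell(v)>0$. The corresponding numbers $n_v\ell(v)$ are $2,3,4$ for $j\in\{0,3\}$ and $1,2,2$ for $j\in\{1,2\}$. Accordingly, put

$$\Lambda_0(c)=\Lambda_3(c)=\tau(c/2)+\tau(c/3)+\tau(c/4),\qquad\Lambda_1(c)=\Lambda_2(c)=\tau(c)+2\tau(c/2).$$

For $\beta\in(0,3]$ let $Q_j(\beta)$ be the largest solution of $\Lambda_j(c)=\beta$. Since $\Lambda_1(2c/3)\le\Lambda_0(c)\le\Lambda_1(c/2)$, we have $3/2\le Q_0/Q_1\le2$. We shall use three further facts.

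- The function $c^{p/5}\Lambda_j(c)$ is non-increasing for $c\ge Q_j(3)$, as is seen by differentiating.
- We have $m_\ell(Rc)=\alpha_0$ for $0<c\le Q_j(3)$.
- As $R\to\infty$ and $\varepsilon\to0$, we have $\alpha_0\to3$ and $m_\ell(Rc)/\Lambda_j(c)\to1$, uniformly in $c$ and $\mu$. This follows from (3.1) and $\rho(\ell\ge Rc)\le\varepsilon\tau(c)$.

For $\alpha\in(0,\alpha_0]$ let $q_\ell(\alpha)\ge R$ be the largest solution of $m_\ell(c)=\alpha$, and write $Q=Q_j(3\alpha/\alpha_0)$. Given $\gamma>1$, the three facts yield $m_\ell(\gamma RQ)<\alpha\le m_\ell(RQ/\gamma)$ for all large $R$ and small $\varepsilon$. (For the second inequality use the second fact if $Q/\gamma\le Q_j(3)$.) Hence $q_\ell(\alpha)/(RQ)\to1$, uniformly in $\alpha$ and $\mu$.

For $\kappa\in[3/2,2]$ the polygon $\{|\ell_0|,|\ell_3|\le\kappa,\ |\ell_1|,|\ell_2|\le1\}$ has eight edges. Indeed, exactly one constraint is active at each of the points $(5/4,-1/4)$ and $\kappa(1,-3/5)$. The other edges follow by the symmetries $\ell_j\mapsto-\ell_j$ and $\ell_j\mapsto\ell_{3-j}$. This property is stable under small perturbations. We can therefore fix $R$ and $\varepsilon$ so that every set

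$$O_\alpha=\{z:\ell(z)\le q_\ell(\alpha)\text{ for all }\ell=\pm\ell_j\},\qquad0<\alpha\le\alpha_0,$$

has eight edges, and so that $q_\ell(\alpha)\le3q_{\ell'}(\alpha)$ for all $\ell,\ell'$.

**Step 2: $D_\alpha(\mu)=O_\alpha$.** The inclusion $D_\alpha(\mu)\subseteq O_\alpha$ is clear. For the converse, order the eight forms cyclically as $\ell_0,\dots,\ell_3,-\ell_0,\dots,-\ell_3$. Let $\ell,\ell'$ be neighbours, in either order. Put $q=q_\ell(\alpha)$, $q'=q_{\ell'}(\alpha)$, $a=\ell/q$ and $b=\ell'/q'$. We claim that

$$\mu\big((1-t)a+tb\ge1\big)\ge\alpha\qquad(0\le t\le1).\tag{3.2}$$

By symmetry we may take $0<t\le1/2$. We compare this halfplane with $\{a\ge1\}$, which has mass $\alpha$. Put $K=\sqrt t\,(R/q)^p$.

One vector $v\in V$ has $a(v)=0$ and $b(v)\ge1/q'$. On its ray we gain at least

$$\omega_v\mathsf P(Y_v\ge q'/t)\ge\tfrac12\big(Rt/(3q)\big)^p\ge K/4.$$

On each of the three rays with $a(v)>0$ we have $b(v)\ge0$. There we can lose only the mass with $y\le Y_v<y/(1-t)$, where $y=1/a(v)\ge q/3$. By (3.1) and $1-(1-t)^p\le2pt$, the total loss on the rays is at most $96(p/r)\,t\,(R/q)^p\le K/8$.

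Any lost point satisfies $1\le a\le(1-\sqrt t)^{-1}$ or $b\le-t^{-1/2}$. So the lost $\rho$-mass is at most $\varepsilon R\sqrt t\,(1/q+1/q')\le4\varepsilon K\le K/8$. This proves (3.2).

Now let a closed halfplane $H$ contain $z\in O_\alpha$. If $0\in H$, then $H$ contains one ray of each opposite pair, so $\mu(H)\ge4-4\varepsilon>\alpha_0$. Otherwise $H=\{sa+s'b\ge1\}$ for some neighbours $a,b$ and some $s,s'\ge0$. Since $a(z),b(z)\le1$, we have $s+s'\ge1$. Thus $H$ contains a halfplane from (3.2), and $D_\alpha(\mu)=O_\alpha$ follows.

Each $z\ne0$ lies in one of the halfplanes $\{\pm\ell_j>0\}$, so its depth is at most $\alpha_0$. If $\rho'\sim\rho$, then $\lambda+\rho'$ is balanced with the same functions $m_\ell$. This proves the "if" part.

**Step 3: the depth gives the projections.** Suppose that $\nu$ has the same depth as $\mu$ off the origin. Then $D_\alpha(\nu)=O_\alpha$ for $0<\alpha\le\alpha_0$. We claim that

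$$\nu(\ell>q_\ell(\alpha))\le\alpha\le\nu(\ell\ge q_\ell(\alpha)).$$

The second inequality is clear. For the first we argue as in [12, Lemma 4]. Let $z_n\notin O_\alpha$ converge to a relatively interior point of the edge belonging to $\ell$. Choose $H_n\in\mathcal H(z_n)$ with $\nu(H_n)<\alpha$. These halfplanes miss $O_\alpha$, so they converge to $\{\ell\ge q_\ell(\alpha)\}$, and (2.1) applies.

Letting $\alpha$ approach $m_\ell(c)$, we obtain $\nu(\ell>c)=\mu(\ell>c)$ for all $c\ge q_\ell(\alpha_0)$. Hence the $j$-th projections of $\nu$ and $\mu$ agree outside

$$I_j=[-q_{-\ell_j}(\alpha_0),\,q_{\ell_j}(\alpha_0)].$$

Note also that $\mu(\ell_j\in I_j\setminus\{0\})=0$.

**Step 4: separating the parts.** Say that the $j$-th coordinate of $z$ has *type* $v$ if $\ell_j(z)\in W_j^v\setminus I_j$. Let $\Phi(z)$ be one third of the number of coordinates with a type in $V$, plus one quarter of the number with type $e$.

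A type $v\in V$ is available in only three coordinates. So (W1) and (W2) give $\Phi\le1$. Equality holds exactly on the disjoint sets $Z_v$ of points with three coordinates of type $v\in V$, and on the set $Z_e$ of points with four coordinates of type $e$. On $Z_v$ no type other than $v$ occurs.

The measure $\lambda_v$ is concentrated on $Z_v$, and $\rho$ is concentrated on $Z_e$. By Step 3,

$$\int\Phi\,d\nu=\int\Phi\,d\mu=|\mu|=|\nu|.$$

Hence $\nu$ is also concentrated on the union of these sets. If $\ell_j(v)\ne0$, the $j$-th projection of $\nu|_{Z_v}$ is therefore the restriction of the $j$-th projection of $\nu$ to $W_j^v\setminus I_j$. The same holds for $\mu$. Thus $\nu|_{Z_e}\sim\rho$, and Lemma 2.3 gives $\nu|_{Z_v}=\omega_v\lambda_v$ for $v\in V$. □

## 4 No Borel solution

Write $\mathcal C(\mathbb R^d)\subseteq\mathcal P(\mathbb R^d)$ for the characterized measures, and $\mathcal D(\mathbb R^d)\subseteq\mathcal U(\mathbb R^d)$ for the depth functions of probability measures.

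**Theorem 4.1.** *Let $d\ge2$.*

1. *The set $\mathcal C(\mathbb R^d)$ is complete coanalytic.*
2. *The set $\mathcal D(\mathbb R^d)$ is complete analytic.*
3. *There is no Borel map $\Psi:\mathcal D(\mathbb R^d)\to\mathcal P(\mathbb R^d)$ such that $D(\cdot;\Psi(f))=f$ for all $f\in\mathcal D(\mathbb R^d)$.*

The proof takes the rest of this section. We attach to each node of a tree a piece of measure that can be modified without changing the four projections. The modification puts mass on the horizontal axis, and the depth at the origin detects that mass. The mass can be lifted off the axis only if a descendant is modified as well. An undetected modification therefore requires an infinite branch.

### A pattern in the lattice

A *channel* is a line $\{\ell_j=n\}$ with $j\in J$ and $n\in\mathbb Z$. A set $S\subseteq\mathbb Z^2$ is *saturated* if it contains every $z\in\mathbb Z^2$ such that $\ell_j(z)\in\ell_j(S)$ for all $j$.

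Let $a_0,a_1,-a_2,-a_3,b_1,b_2,b_3$ be the numbers $100,100^2,\dots,100^7$, and put $b_0=a_2+a_3$. Consider the two projected four-dimensional cubes

$$A=\Big\{\sum_{i\in I}a_ie_i:I\subseteq J\Big\},\qquad B=\Big\{\sum_{i\in I}b_ie_i:I\subseteq J\Big\},\qquad G=A\cup B.$$

A vertex is even or odd according to the size of $I$. The unique lowest vertex of $A$ is $P=a_2e_2+a_3e_3$, and that of $B$ is $O=b_0e_0$. They have the same height, and $P$ lies to the right of $O$.

**Lemma 4.2.** *For each $j$ we have $\ell_j(A)\cap\ell_j(B)=\{0\}$. Two vertices of the same cube have the same $j$-th coordinate only if they are joined by an edge of direction $e_j$. The set $G$ is saturated.*

*Proof.* Each element of $\ell_j(G)$ is an integer combination of the seven parameters $a_0,\dots,a_3,b_1,b_2,b_3$, with coefficients of absolute value at most $3$. Equalities and vanishing second differences of such numbers hold coefficientwise, by the choice of the parameters. This gives the second claim. It also gives the first: the only parameters common to the cubes are $a_i$ with $i\in\{2,3\}$, and their coefficients are $0$ or $j-i$ in $\ell_j(A)$, but $0$ or $j$ in $\ell_j(B)$.

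Suppose that $\ell_j(z)\in\ell_j(G)$ for all $j$. The coefficient of each parameter in $\ell_j(z)$ is an affine function of $j$. For $a_i$ it agrees at each of the four indices with one of the functions $0$, $j-i$, $j$. So it agrees with one of them twice, and hence identically. Likewise, the coefficient of $b_i$, $i\ge1$, is identically $0$ or $j-i$.

It follows that if an edge vector $a_ie_i$ or $b_ie_i$ contributes to one coordinate of $z$, then it contributes to all three coordinates with $j\ne i$. No coordinate has contributions from both cubes. As there are only four coordinates, only one cube contributes, and $z$ is one of its vertices. □

Call the even vertices of $A$ and the odd vertices of $B$ *positive*, and the other vertices *negative*. The exception is the common vertex $0$, where the two signs cancel and which we call *neutral*. Both $P$ and $O$ are positive. By Lemma 4.2, no channel contains two negative vertices.

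We shall use one copy of $G$ for each *node* of the following family. There is a root $\varnothing$ of level $0$. A node of level $n\ge1$ is a pair $s=(t,h)$ with $t\in\mathbb N^{n-1}$ and $h\in\{2,8\}^n$. Its parent $s^-$ is obtained by deleting the last entries of $t$ and $h$; for $n=1$ the parent is the root. Thus the root has two children. A non-root node $(t,h)$ *belongs to* a tree $T$ if $t\in T$.

Start with $S_0=\{P_\varnothing,z_-,z_+\}$, where $P_\varnothing=(0,0)$, $z_-=(-1,0)$ and $z_+=(1,1)$. No two of these points share a channel. The set $S_0$ is saturated, since two of any four coordinates taken from it come from the same point.

Enumerate the non-root nodes with parents before children, and add successively the sets

$$G_s=P_{s^-}+M_s(G-O).$$

Put $P_s=P_{s^-}+M_s(P-O)$ and $G_s^\circ=G_s\setminus\{P_{s^-}\}$. Let $S'$ be the finite set constructed before $G_s$. For a large integer $M_s$, every channel that meets $G_s$ and misses $P_{s^-}$ also misses $S'$.

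For large $M_s$ the set $S'\cup G_s$ is again saturated. Indeed, if all coordinates of $z$ come from this set, write $\ell_j(z)=u_j+M_sg_j$. Here $u_j\in\ell_j(S')$, $g_j\in\ell_j(G-O)$, and $u_j=\ell_j(P_{s^-})$ whenever $g_j\ne0$. Since $M_s$ is large, both $(u_j)$ and $(g_j)$ are arithmetic progressions. They are thus the coordinates of points $u\in S'$ and $g\in G-O$. If $g\ne0$, then at least three $g_j$ are non-zero, and so $u=P_{s^-}$.

Let $S$ be the union of all these sets. Induction along the enumeration gives the following.

- **(S1)** The set $S$ is saturated. It is the disjoint union of $S_0$ and the sets $G_s^\circ$. It lies in $\{y\ge0\}$ and meets the horizontal axis only in $z_-$ and the points $P_s$. The latter have $x\ge0$.
- **(S2)** A channel that meets $G_s$ and misses $P_{s^-}$ meets $S$ only in $G_s^\circ$ and in sets $G_{s'}^\circ$ with $s'$ a descendant of $s$.
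- **(S3)** A channel through $z_-$ or $z_+$ contains no other point of $S$.

### Measures that encode a tree

With the constants of Theorem 3.1, put $\hat z=(\theta_e+3R,0)+6Rz$. The *cell* of $z\in S$ is

$$C_z=\{u\in\mathbb R^2:|\ell_j(u-\hat z)|\le1\text{ for all }j\}.$$

Let $w_n=r(1-2^{-n-1})$ and $\Delta_n=(w_{n+1}-w_n)/108$. For a node $s=(t,h)$ of level $n\ge1$, put $\eta_s=h_n\Delta_{n-1}\le r$.

Define a signed measure $\sigma_s$ by placing mass $+1$ or $-1$ at $\hat z$ for each positive or negative vertex $z$ of $G_s$, with one change. The eight atoms corresponding to the vertices of $B$ with $0\in I$ are raised by $\eta_s$. As $e_0=(0,1)$, this only alters the length of one edge vector of $B$.

Up to sign and translation, the contribution of each cube is a convolution of four factors $\delta_0-\delta_{c_je_j}$, $j\in J$. Hence $\sigma_s\sim0$. The measure $\sigma_s$ has positive atoms at $\hat P_s$ and at $\hat P_{s^-}+(0,\eta_s)$. All its atoms except $\hat P_s$ lie strictly above the axis. Write $\sigma_s^-$ for its negative part.

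Let $\mathbf 1$ be the indicator of $[-r,r]$. The *anchors* are the two measures $\frac{\kappa}{2r}\mathbf 1*\delta_{\hat z_\pm}$, each of mass $\kappa$. Denote their sum by $\rho_0$. Choose $\kappa>0$, and then $\kappa_s>0$ for all nodes, so small that

$$\rho_0+\kappa_\varnothing\mathbf 1*\delta_{\hat P_\varnothing}+\sum_{s\ne\varnothing}\kappa_s\mathbf 1*\sigma_s^-$$

is admissible and has mass at most $2\kappa+\kappa/20$. This is possible because each summand has bounded, compactly supported projection densities that live on $W_j^e\setminus(-2R,2R)$.

Let $s$ be a node of level $n\ge0$, and let $s',s''$ be children of $s$ with $\eta_{s'}=2\Delta_n$ and $\eta_{s''}=8\Delta_n$. Put $\gamma_s=\min\{\kappa_{s'},\kappa_{s''}\}$. Lemma 2.4, after translation and multiplication by $\kappa_s$, provides a function $g_s$ with $\kappa_sk_{w_n}\le g_s\le\kappa_s\mathbf 1$ and a measure $\pi_s$ on $\{y>0\}$ such that

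$$\pi_s\sim\beta_s:=g_s*\delta_{\hat P_s}+\gamma_sk_{w_{n+1}}*\big(\delta_{\hat P_s+(0,\eta_{s'})}+\delta_{\hat P_s+(0,\eta_{s''})}\big).\tag{4.1}$$

The root has only two children, so we fix $g_\varnothing$ and $\pi_\varnothing$ once and for all. For a tree $T$ define the admissible measures

$$\rho_T=\rho_0+\sum_{s\text{ belongs to }T}\kappa_s\mathbf 1*\sigma_s^-,\qquad\tilde\rho_T=\rho_T+g_\varnothing*\delta_{\hat P_\varnothing}.$$

Both depend continuously on $T$ in total variation. Put

$$X=\{(x,0):x>0\},\qquad F_0=\{0\}\cup X\cup\{y<0\}\in\mathcal F(0).$$

Then $\rho_T(F_0)=0$, whereas $\tilde\rho_T(X)>0$.

**Lemma 4.3.** *Let $\rho$ be $\rho_T$ or $\tilde\rho_T$.*

1. *Every measure $\rho'\sim\rho$ coincides with $\rho$ on the cells of $z_-$ and $z_+$.*
2. *If $T$ is well-founded, $\rho'\sim\rho$ and $\rho'(X)=0$, then $\rho'=\rho$.*
3. *If $T$ is ill-founded, there is a measure $\rho'\sim\rho$ with $\rho'\ne\rho$ and $\rho'(F_0)=0$.*

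*Proof.* Let $\rho'\sim\rho$. For $\rho'$-almost every point, the $j$-th coordinate is within $1$ of $\theta_e+3R+6Rn_j$ for some $n_j\in\ell_j(S)$. As $6R>4$, the integers $n_j$ form an arithmetic progression. By saturation, $\rho'$ is concentrated on the cells. Let $\varphi_z$ be the restriction of $\rho'-\rho$ to $C_z$. For every channel $L=\{\ell_j=n\}$,

$$\text{the $j$-th projection of }\sum_{z\in S\cap L}\varphi_z\text{ is zero.}\tag{4.2}$$

Part (i) now follows from (S3) and Lemma 2.3.

For (ii), call a non-root node $s$ *changed* if $\varphi_z\ne0$ for some $z\in G_s^\circ$. A node outside $T$ is unchanged. Indeed, each $z\in G_s^\circ$ lies on a channel that misses $P_{s^-}$, and by (S2) the cells along that channel carry no $\rho$-mass.

We claim that a node $s$ of $T$ with no changed descendant is unchanged. Identify $G_s$ with $G$. By (S2), on each channel that meets $G$ and misses $O$, the sum in (4.2) may be restricted to $G$.

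First consider the face of $A$ given by $3\in I$. It contains $P$. By Lemma 4.2, each of its edges has direction $e_j$ with $j\le2$ and lies on a channel containing no other vertex of $G$. Translate each of the eight cells of this face by $-\hat z$, and add the translated restrictions of $\rho'$. Do the same for $\rho$. By (4.2), the two sums have the same projections for $j=0,1,2$. The sum for $\rho$ lies on a segment of the horizontal axis, so by Lemma 2.3 the sum for $\rho'$ does too. In particular, $\rho'$ restricted to $C_P$ is concentrated on $X$, and hence vanishes.

Next let $m(z)$ be the signed total mass of $\varphi_z$. We have shown that $m(P)=0$. Also $m\ge0$ at the positive and neutral vertices other than $O$, since $\rho$ has no mass in their cells. By (4.2), $m(z)+m(z')=0$ along each edge of $A$ that avoids $0$, and along each edge of $B$ that avoids $0$ and $O$.

The graph of a four-dimensional cube stays connected after two vertices are deleted. Therefore $m=0$ on $A\setminus\{0\}$, and $m$ has a common value $m_B\ge0$ at the odd vertices of $B$ other than $O$. The channel $\{\ell_1=0\}$ meets $G$ exactly in $0$, $a_1e_1$ and $b_1e_1$. It gives $m(0)+m_B=0$, so both numbers vanish. Thus $\varphi_z=0$ at all positive and neutral vertices other than $O$.

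A negative vertex $z$ lies on at least three channels that miss $O$, and it is the only negative vertex on each of them. So three projections of $\varphi_z$ vanish. Since $\rho$ restricted to $C_z$ lies on a horizontal segment, Lemma 2.3 gives $\varphi_z=0$. This proves the claim.

Every changed node therefore belongs to $T$ and has a changed descendant. As $T$ is well-founded, no node is changed. Only the cell of $P_\varnothing$ remains, and there (4.2) and Lemma 2.3 give $\varphi_{P_\varnothing}=0$. This proves (ii).

For (iii), fix a branch of $T$. Call a node $(t,h)$ *active* if $t$ is an initial segment of that branch. Each active node has two active children, and we use them in (4.1). Both children of the root are active. Put

$$\rho'=\rho+\sum_{s\text{ active}}\big(g_s*\sigma_s+\pi_s-\beta_s\big),$$

and add $\pi_\varnothing-\beta_\varnothing$ if $\rho=\tilde\rho_T$. The series converges in total variation, and $\rho'\sim\rho$.

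The negative part $g_s*\sigma_s^-$ is absorbed by the summand $\kappa_s\mathbf 1*\sigma_s^-$ of $\rho$. The first term of $\beta_s$ cancels exactly the mass that $g_s*\sigma_s$ puts on the axis, or, for the root, the extra summand of $\tilde\rho_T$. The other terms of $\beta_s$ are absorbed by the contributions of the two children at $\hat P_s+(0,\eta_{s'})$ and $\hat P_s+(0,\eta_{s''})$, because $g_{s'},g_{s''}\ge\gamma_sk_{w_{n+1}}$.

Hence $\rho'\ge0$. Apart from the anchor at $\hat z_-$, it is concentrated on $\{y>0\}$, so $\rho'(F_0)=0$. It charges the cells of the positive vertices of active nodes, so $\rho'\ne\rho$. □

### The depth at the origin

Let $\rho$ be $\rho_T$ or $\tilde\rho_T$. We choose weights that make $\lambda+\rho$ balanced. Put $c_j=|\rho|/2-\rho(\ell_j>0)$. The contributions of the two anchors cancel, so $|c_j|\le\kappa/40$. Define

$$\zeta_0=c_1-c_2+c_3,\quad\zeta_1=-c_0+c_2-c_3,\quad\zeta_2=c_0-c_1+c_3,\quad\zeta_3=-c_0+c_1-c_2,$$

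and $\omega_{\pm e_i}=1\pm\zeta_i$. Then $|\zeta_i|\le\kappa/10\le\varepsilon$ and $\sum_i\operatorname{sgn}(j-i)\zeta_i=c_j$. So $\lambda+\rho$ is balanced, with $\alpha_0=3+|\rho|/2$. Put

$$\alpha_1=\lambda(F_0)=\sum_{i\in J}(1-\zeta_i)>\alpha_0.$$

**Lemma 4.4.** *Let $\rho'\sim\rho$ be a measure. If $\rho'(F_0)=0$, then $D(0;\lambda+\rho')=\alpha_1$. If $D(0;\lambda+\rho')=\alpha_1$, then $\rho'(X)=0$.*

*Proof.* By Lemma 4.3(i), $\rho'$ contains both anchors. One lies on the negative horizontal half-axis and the other in the open first quadrant.

Let $F\in\mathcal F(0)$. It contains one ray of each opposite pair, so $\lambda(F)\ge4-2\kappa/5$. If $F$ contains the whole support of an anchor, then

$$(\lambda+\rho')(F)\ge4+3\kappa/5>\alpha_1.$$

Otherwise, by Lemma 2.1(ii), $F$ contains $X$ and a point of the open third quadrant. Being a convex cone, it then contains all the vectors $-e_i=(i,-1)$. Hence $(\lambda+\rho')(F)\ge\alpha_1+\rho'(X)$. Both claims now follow from Lemma 2.1(i) and $(\lambda+\rho')(F_0)=\alpha_1+\rho'(F_0)$. □

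*Proof of Theorem 4.1.* By Lemma 2.2, the map $\mu\mapsto\max_BD(\cdot;\mu)$ is upper semicontinuous for each closed ball $B$. Thus $\mu\mapsto D(\cdot;\mu)$ is Borel, and its image $\mathcal D(\mathbb R^d)$ is analytic. The complement of $\mathcal C(\mathbb R^d)$ is a projection of the Borel set of pairs $\mu\ne\nu$ with equal depths. So $\mathcal C(\mathbb R^d)$ is coanalytic.

For completeness it is enough to treat $d=2$. Indeed, a measure concentrated on a plane in $\mathbb R^d$ has its planar depth in that plane and depth zero elsewhere. Conversely, by Lemma 2.1(iii), a measure whose depth vanishes off the plane is concentrated on it.

(i) Let $\mu_T=\lambda+\rho_T$ with the weights above. By Lemma 4.4, $D(0;\mu_T)=\alpha_1$. By Theorem 3.1, the measures of mass $|\mu_T|$ with the same depth as $\mu_T$ are exactly the measures $\lambda+\rho'$ with $\rho'\sim\rho_T$ and $D(0;\lambda+\rho')=\alpha_1$. Lemmas 4.3 and 4.4 then give

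$$\mu_T/|\mu_T|\in\mathcal C(\mathbb R^2)\iff T\text{ is well-founded}.$$

The map $T\mapsto\mu_T/|\mu_T|$ is continuous, even in total variation.

(ii) Let $\tilde\mu_T=\lambda+\tilde\rho_T$, with the weights and the number $\alpha_1$ that belong to $\tilde\rho_T$. Define

$$f_T(z)=D(z;\tilde\mu_T)/|\tilde\mu_T|\quad(z\ne0),\qquad f_T(0)=\alpha_1/|\tilde\mu_T|.$$

Since $\alpha_1>\alpha_0$, this function is upper semicontinuous. Depth is Lipschitz with respect to total variation, so $T\mapsto f_T$ is continuous in the uniform norm.

By Theorem 3.1, $f_T\in\mathcal D(\mathbb R^2)$ if and only if some $\rho'\sim\tilde\rho_T$ has $D(0;\lambda+\rho')=\alpha_1$. If $T$ is ill-founded, such a measure exists by Lemmas 4.3(iii) and 4.4. If $T$ is well-founded, it would satisfy $\rho'(X)=0$ and $\rho'=\tilde\rho_T$, which contradicts $\tilde\rho_T(X)>0$. Hence $f_T\in\mathcal D(\mathbb R^2)$ if and only if $T$ is ill-founded.

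(iii) Such a map $\Psi$ would extend to a Borel map on $\mathcal U(\mathbb R^d)$, by Kuratowski's extension theorem [7, Theorem 12.2]. Then $\mathcal D(\mathbb R^d)=\{f:D(\cdot;\Psi(f))=f\}$ would be Borel, contrary to (ii). □

## 5 Typical measures

We now disregard the depth on null sets. The first lemma adapts the layer-by-layer argument for atomic measures [22, 10, 2, 11]. Lemma 2.1(iii) makes it work against an arbitrary competing measure.

**Lemma 5.1.** *Let $\mu$ be the uniform distribution on $n\ge d+1$ points in general position in $\mathbb R^d$. If $\nu\in\mathcal P(\mathbb R^d)$ has the same depth almost everywhere, then $|\mu(B)-\nu(B)|\le d/n$ for all Borel sets $B$.*

*Proof.* Put $f=D(\cdot;\mu)$. The non-empty regions $D_\alpha(\mu)$, $\alpha>0$, are polytopes [11, Lemma 1]. Let $\alpha^\circ\ge1/n$ be the largest level whose region has interior points. For $0<\alpha\le\alpha^\circ$, the closed convex set $D_\alpha(\nu)$ agrees with the convex body $D_\alpha(\mu)$ almost everywhere, and hence everywhere. So $D(\cdot;\nu)=f$ on $\{f<\alpha^\circ\}$, and $D(\cdot;\nu)\ge\alpha^\circ$ elsewhere.

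We show that $\nu=\mu$ on $\{f<\alpha^\circ\}$, by induction over the values of $f$. Suppose that the measures agree on $\{f<\alpha\}$, where $\alpha\le\alpha^\circ$.

Let $x$ be an atom of $\mu$ with $f(x)=\alpha$, and choose $F\in\mathcal F(x)$ with $\mu(F)=\alpha$. By Lemma 2.1(ii), $F\setminus\{x\}\subseteq\{f<\alpha\}$. Since $\nu(F)\ge\alpha$, we get $\nu(\{x\})\ge\mu(\{x\})$. If $\alpha<\alpha^\circ$, the same argument applies with the two measures interchanged. So they have the same atoms on $\{f=\alpha\}$. This set is a finite union of points and relatively open convex sets, and by Lemma 2.1(iii) neither measure has any other mass on it. This completes the induction.

The argument at $\alpha=\alpha^\circ$ also shows that $\nu(\{x\})\ge1/n$ for every atom $x$ of $\mu$ with $f(x)\le\alpha^\circ$. The remaining atoms lie in a convex set with empty interior, so there are at most $d$ of them. □

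**Lemma 5.2.** *Let $\mu\in\mathcal P(\mathbb R^d)$ not be concentrated on a hyperplane. If $\nu_n\in\mathcal P(\mathbb R^d)$ and $D(\cdot;\nu_n)\to D(\cdot;\mu)$ almost everywhere, then the sequence $(\nu_n)$ is tight.*

*Proof.* The depth of $\mu$ is bounded away from zero on some open set. Choose $d+1$ affinely independent points of convergence in that set, and let $K$ be their convex hull. Then $K\subseteq D_\alpha(\nu_n)$ for some $\alpha>0$ and all large $n$.

Suppose that tightness fails. Then, along a subsequence, there are $\eta>0$ and closed halfspaces $H_n$ with $\nu_n(H_n)\ge\eta$ whose distance from the origin tends to infinity. Every finite measure $\sigma$ has a point of depth at least $|\sigma|/(d+1)$ [4, Lemma 6.3]. Applying this to $\nu_n|_{H_n}$, we find $z_n\in H_n$ with $D(z_n;\nu_n)\ge\eta/(d+1)$. We may assume that $z_n/\|z_n\|\to u$.

Every point of $\operatorname{int}K+[0,\infty)u$ eventually lies in the convex hull of $K\cup\{z_n\}$. So $D(\cdot;\mu)\ge\min\{\alpha,\eta/(d+1)\}$ almost everywhere on this unbounded open set. This contradicts the boundedness of the depth regions. □

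**Theorem 5.3.** *For $\mu\in\mathcal P(\mathbb R^d)$ the following are equivalent.*

1. *No other probability measure has the same depth as $\mu$ almost everywhere.*
2. *Every sequence of probability measures whose depths converge to $D(\cdot;\mu)$ almost everywhere converges weakly to $\mu$.*
3. *The same holds for sequences of finitely atomic probability measures.*

*The measures with these properties form a dense $G_\delta$ subset of $\mathcal P(\mathbb R^d)$. In particular, $\mathcal C(\mathbb R^d)$ is residual.*

*Proof.* Let $\mathcal P^\circ$ be the open set of measures not concentrated on a hyperplane. All other measures have depth zero almost everywhere, so (i) implies $\mu\in\mathcal P^\circ$. Then (ii) follows from Lemmas 5.2 and 2.2, and (ii) trivially implies (iii). If some $\nu\ne\mu$ has the same depth almost everywhere, then by Lemma 2.2 finitely atomic approximations of $\nu$ violate (iii). Thus (iii) implies (i).

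Let $\varrho$ be the Prokhorov metric. Let $\mathcal O_m$ consist of those $\mu\in\mathcal P^\circ$ for which $\varrho(\mu,\nu)<1/m$ whenever $\nu\in\mathcal P(\mathbb R^d)$ has the same depth almost everywhere. The measures satisfying (i) form the set $\bigcap_m\mathcal O_m$.

By Lemma 5.1, $\mathcal O_m$ contains every uniform distribution on more than $dm$ points in general position. So it is dense.

To see that it is open, suppose that $\mu_n\in\mathcal P^\circ\setminus\mathcal O_m$ converge to $\mu\in\mathcal O_m$. Choose $\nu_n$ with the same depth as $\mu_n$ almost everywhere and $\varrho(\mu_n,\nu_n)\ge1/m$. By Lemmas 2.2 and 5.2, a subsequence of $(\nu_n)$ converges to a measure $\nu$ that has the same depth as $\mu$ almost everywhere. But $\varrho(\mu,\nu)\ge1/m$, a contradiction. Baire's theorem completes the proof. □

## Conclusions

For simple depths, characterization, recognition and reconstruction all have explicit solutions [14, 11]. For general probability measures in dimension $d\ge2$, none of them has a Borel solution. Every Borel sufficient condition for characterization misses some characterized measure, and every Borel necessary condition admits a measure that is not characterized. Nevertheless, typical measures are characterized. Once null sets are ignored, uniqueness becomes a $G_\delta$ property, equivalent to stable recovery from simple depths.

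The measures $\mu_T$ are non-atomic, live on countably many segments, and have heavy tails. Our proofs do not decide whether the characterized measures form a Borel set among the purely atomic, the absolutely continuous, or the compactly supported ones.

## References

[1] Z. Chen and D. E. Tyler, *On the behavior of Tukey's depth and median under symmetric stable distributions*, J. Statist. Plann. Inference **122** (2004), 111–124.

[2] J. A. Cuesta-Albertos and A. Nieto-Reyes, *The Tukey and the random Tukey depths characterize discrete distributions*, J. Multivariate Anal. **99** (2008), 2304–2311.

[3] J. A. De Loera and S. Onn, *All linear and integer programs are slim 3-way transportation programs*, SIAM J. Optim. **17** (2006), 806–821.

[4] D. L. Donoho and M. Gasko, *Breakdown properties of location estimates based on halfspace depth and projected outlyingness*, Ann. Statist. **20** (1992), 1803–1827.

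[5] R. J. Gardner, *Geometric tomography*, 2nd ed., Cambridge University Press, 2006.

[6] R. J. Gardner, P. Gritzmann and D. Prangenberg, *On the computational complexity of reconstructing lattice sets from their X-rays*, Discrete Math. **202** (1999), 45–71.

[7] A. S. Kechris, *Classical descriptive set theory*, Springer, 1995.

[8] A. S. Kechris and A. Louveau, *Descriptive set theory and the structure of sets of uniqueness*, Cambridge University Press, 1987.

[9] L. Kong and Y. Zuo, *Smooth depth contours characterize the underlying distribution*, J. Multivariate Anal. **101** (2010), 2222–2226.

[10] G. A. Koshevoy, *The Tukey depth characterizes the atomic measure*, J. Multivariate Anal. **83** (2002), 360–364.

[11] P. Laketa and S. Nagy, *Reconstruction of atomic measures from their halfspace depth*, J. Multivariate Anal. **183** (2021), 104727.

[12] P. Laketa and S. Nagy, *Halfspace depth for general measures: the ray basis theorem and its consequences*, Statist. Papers **63** (2022), 849–883.

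[13] P. Laketa and S. Nagy, *Partial reconstruction of measures from halfspace depth*, arXiv:2208.03959 (2022).

[14] P. Laketa, D. Pokorný and S. Nagy, *Simple halfspace depth*, Electron. Commun. Probab. **27** (2022), no. 59, 1–12.

[15] I. G. Macdonald, *Symmetric functions and Hall polynomials*, 2nd ed., Oxford University Press, 1995.

[16] I. Mizera and M. Volauf, *Continuity of halfspace depth contours and maximum depth estimators: diagnostics of depth-related methods*, J. Multivariate Anal. **83** (2002), 365–388.

[17] I. Molchanov, *Theory of random sets*, 2nd ed., Springer, 2017.

[18] S. Nagy, *The halfspace depth characterization problem*, Nonparametric statistics, Springer Proc. Math. Stat. **339**, Springer, 2020, 379–389.

[19] S. Nagy, *Halfspace depth does not characterize probability distributions*, Statist. Papers **62** (2021), 1135–1139.

[20] S. Nagy, C. Schütt and E. M. Werner, *Halfspace depth and floating body*, Stat. Surv. **13** (2019), 52–118.

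[21] D. Pokorný, P. Laketa and S. Nagy, *Another look at halfspace depth: flag halfspaces with applications*, arXiv:2209.11445 (2022).

[22] A. Struyf and P. J. Rousseeuw, *Halfspace depth and regression depth characterize the empirical distribution*, J. Multivariate Anal. **69** (1999), 135–153.

[23] J. W. Tukey, *Mathematics and the picturing of data*, Proceedings of the International Congress of Mathematicians (Vancouver, 1974), Vol. 2, 1975, 523–531.
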